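# Sharp Thresholds and Rates for Margin Recovery in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an online learner can recover the maximum margin classifier of the true features when agents manipulate at cost $c\|\cdot\|$. Shen, Ho-Nguyen, Giang-Tran and Kılınç-Karzan proved almost sure convergence, without a rate, when the margin $d_*$ exceeds $2/c$ and the norm and its dual are strictly convex.

We determine the optimal worst-case rates at small margins. We assume bounded i.i.d. data in dimension at least two, a polynomial mass condition with exponent at least two, and a strictly convex norm with Hölder gradient, such as $\ell_p$ with $1<p<\infty$. If $d_*<2/c$, the optimal rate for the classifiers shown to the agents is $(\ln\ln t)^4/(\ln t)^2$. If $d_*<1/c$, the optimal rate for a private estimate, kept by a learner that makes finitely many mistakes, is $(\ln\ln t)^2/(\ln t)^2$. Above the respective thresholds, polynomial rates are attainable for every norm. Below them, convergence can be guaranteed exactly when the unit ball has no vertex. Our algorithm has a finite mistake bound on every bounded sequence with positive margin, although for $d_*<2/c$ this bound is weaker than earlier ones.

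## 1 Introduction

A classifier that allocates loans or admissions changes the data it receives. An applicant who narrowly fails the announced test may pay to alter their features until they pass. In *online strategic classification*, a learner announces a rule, sees one agent's possibly altered features and true label, and then revises the rule.

A natural target is the maximum margin classifier of the true features. When the margin is large relative to the distance agents are willing to move, good classifiers induce no manipulation, and the learner eventually receives clean data. When the margin is small, the positive agents who determine the target keep manipulating, even against the target itself. They all move onto the decision boundary, which conceals how far from it they started. This paper measures the effect of this concealment on the speed of learning.

### 1.1 Literature

Strategic classification was formulated by Hardt et al. (2016). Dong et al. (2018) and Chen et al. (2020) bound regret in online versions. Ahmadi et al. (2021) give mistake bounds for a strategic perceptron, and introduce the shifted threshold and proxy points on which we build. Later work treats active learning with label noise (Balcan and Beyhaghi, 2025) and randomized learners on manipulation graphs (Hutton et al., 2026). These guarantees concern prediction rather than recovery of the margin.

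The closest work is Shen et al. (2024), whose model we adopt. When the norm and its dual are strictly convex, their strategic max-margin (SMM) algorithm makes finitely many mistakes. If also $d_*>2/c$, it induces finitely many manipulations, and on i.i.d. data it converges almost surely to the maximum margin classifier. Ho-Nguyen et al. (2025) develop the underlying dual certificates, together with aggressive updates, for non-strategic data. Our Lemma 2 adapts the alignment and contraction arguments of these two papers.

We also borrow three ideas from outside strategic classification.

- Recovering a distribution and its moments from projections goes back to Rényi (1952); see also Bélisle et al. (1997).
- Lasserre (2011) bounds the support of a measure from its moments. Laurent and Slot (2021) use Chebyshev needle polynomials of degree $k$ to locate extreme values with error $O(\ln^2k/k^2)$.
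- Moment matching is a standard route to lower bounds (Wu and Yang, 2019). We combine it with a multiscale construction to obtain one distribution that is hard infinitely often, in the spirit of Antos and Lugosi (1998).

Polylogarithmic rates also occur in support estimation under Gaussian noise (Brunel et al., 2018). Our observations are noiseless, and the loss of information depends on the learner's own actions.

### 1.2 Outline and contributions

Section 2 describes the model and two goals. *Posted recovery*, the goal in Shen et al. (2024), asks that the announced classifiers approach the maximum margin. *Private recovery* asks this only of an estimate hidden from the agents, and requires finitely many mistakes. Section 3 gives the algorithms, Section 4 their guarantees, and Section 5 the lower bounds.

For bounded i.i.d. data in dimension $d\ge2$ with mass exponent $s$ (Assumption 4), we obtain the following almost sure rates for the margin gap.

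| Goal | Threshold for $d_*$ | Above it, any norm | Below it, strictly convex norm with Hölder gradient | Below it, unit ball with a vertex |
|---|---|---|---|---|
| Posted | $2/c$ | $O((\ln t/t)^{1/s})$ | $O((\ln\ln t)^4/(\ln t)^2)$ | cannot be guaranteed |
| Private | $1/c$ | $O((\ln t/t)^{1/s})$ | $O((\ln\ln t)^2/(\ln t)^2)$ | cannot be guaranteed |

- Our main result is that both logarithmic rates are attained (Theorem 3) and, for $s\ge2$, are optimal up to constant factors (Theorem 4). The lower bounds hold for every norm and every randomized learner, even one told that $d_*$ lies in a given small interval.
- For both goals, recovery at all positive margins is possible if and only if the unit ball has no vertex (Theorems 3 and 5). This needs no mass condition. For norms with a vertex, such as $\ell_1$ and $\ell_\infty$, posted recovery remains possible when $d_*\ge2/c$ (Theorem 2).
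- Our main algorithm retains a finite mistake bound on arbitrary sequences, and a finite manipulation bound when $d_*>2/c$ (Theorem 1).

The main algorithm does not know $d_*$. The polynomial rate for private recovery uses a separate, simpler learner that relies on $d_*>1/c$. We make no claim of computational efficiency.

### 1.3 Notation

Throughout, $d\ge2$, $\rho:=2/c$, and $\|\cdot\|_*$ is the dual norm. We write $T_k$ for the Chebyshev polynomial of degree $k$, and set
$$R_{\rm post}(t):=\frac{(\ln\ln t)^4}{(\ln t)^2},\qquad R_{\rm priv}(t):=\frac{(\ln\ln t)^2}{(\ln t)^2}.$$
Constants in convergence rates may depend on the instance.

A norm is *regular* if it is strictly convex and differentiable away from $0$. Equivalently, it and its dual are strictly convex. It is *Hölder regular* if, in addition, its gradient is Hölder continuous on the unit sphere. All $\ell_p$ norms with $1<p<\infty$ are Hölder regular. A point $v$ of the unit ball is a *vertex* if the cone $\{y:y^\top v=\|y\|_*\}$ has nonempty interior. Regular norms have no vertex.

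## 2 Problem Setting

Agents have true features $A\in\mathcal A\subset\mathbb R^d$ and labels $\ell(A)\in\{\pm1\}$. Let $\Theta:=\{(y,b):\|y\|_*=1,\ b\in\mathbb R\}$. For $\theta=(y,b)\in\Theta$, write $f_\theta(x):=y^\top x+b$.

### 2.1 Manipulation and agent responses

**Assumption 1 (Cost and direction).** Moving from $A$ to $x$ costs $c\|x-A\|$. Agents move along a Borel selection $v(y)\in\arg\max_{\|w\|\le1}y^\top w$. The learner knows $c$, the norm and $v$.

To *post* $\theta$ is to announce the rule $x\mapsto\operatorname{sign}(f_\theta(x)-\rho)$, where $\operatorname{sign}(0)=+1$. As in Shen et al. (2024), the agent responds with
$$r(A,\theta)=\begin{cases}A+(\rho-f_\theta(A))\,v(y),&0\le f_\theta(A)<\rho,\\ A,&\text{otherwise.}\end{cases}\tag{1}$$
The agent is therefore accepted exactly when $f_\theta(A)\ge0$. The learner may also post a constant rule, against which no agent moves.

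In round $t$, the learner posts $\theta_t$ and holds a private estimate $\bar\theta_t$. It then observes $r_t:=r(A_t,\theta_t)$ and $\ell_t:=\ell(A_t)$. The round is a *mistake* if the prediction differs from $\ell_t$, and a *manipulation* if $r_t\ne A_t$.

### 2.2 Margins and recovery

Call $\ell(A)f_\theta(A)$ the *score* of $A$. Define the margin, the maximum margin and the gap by
$$m(\theta):=\inf_{A\in\mathcal A}\ell(A)f_\theta(A),\qquad d_*:=\sup_{\theta\in\Theta}m(\theta),\qquad g(\theta):=d_*-m(\theta).$$
Constant rules have gap $+\infty$ by convention.

**Assumption 2 (Boundedness and margin).** The set $\mathcal A$ is a compact subset of $B:=\{x:\|x\|\le D\}$, where $D$ is known. Both labels occur, and $d_*>0$.

Remark 1 removes the need to know $D$. The function $m$ is $1$-Lipschitz for the metric
$$\Delta(\theta,\theta'):=D\|y-y'\|_*+|b-b'|.$$
The set $\{m\ge0\}$ is compact, because $|b|\le D$ on it. Hence $g(\theta_t)\to0$ exactly when $\theta_t$ approaches the set of maximum margin classifiers. For regular norms that set is a single point (Shen et al., 2024).

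*Posted recovery* means $g(\theta_t)\to0$. *Private recovery* means $g(\bar\theta_t)\to0$ with finitely many mistakes.

**Assumption 3 (Sampling).** The $A_t$ are i.i.d. from a distribution $P$ with support $\mathcal A$.

Even with truthful agents, a rate requires that a deficient margin be witnessed by enough mass. Let $q(\theta,\varepsilon):=P(\ell(A)f_\theta(A)<d_*-\varepsilon)$.

**Assumption 4 (Mass).** There are $\alpha\in(0,1]$ and $s>0$ such that $q(\theta,\alpha g(\theta))\ge\alpha\,g(\theta)^s$ whenever $0<g(\theta)\le1$.

This holds if every ball of radius $u\le1$ centered in $\mathcal A$ has mass at least a constant times $u^s$. To see this, take the ball of radius $g(\theta)\min\{1/3,d_*\}$ around a point of least score. Finite supports are therefore covered, as are densities bounded below on a finite union of convex bodies. Our algorithms do not use $\alpha$ or $s$.

### 2.3 Proxy sets

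Call round $t$ *ambiguous* if $f_{\theta_t}(r_t)=\rho$. Every manipulation is ambiguous. Define the *proxy set*
$$S_t:=\begin{cases}\{r_t-\lambda v(y_t):0\le\lambda\le\rho\}\cap B,&\text{if round $t$ is ambiguous},\\ \{r_t\},&\text{otherwise.}\end{cases}$$
By (1), $A_t\in S_t$, and $S_t=\{A_t\}$ for a rejected agent. Moreover, on $S_t$,
$$\ell_tf_{\theta_t}\le0\ \text{ after a mistake},\qquad 0\le f_{\theta_t}\le\rho\ \text{ after an ambiguous round}.\tag{2}$$

Our learners *record* some rounds. They initialize by posting the constant rule $+1$ once, and then the constant rule $\ell_1$ until both labels have appeared. These rounds are recorded and contain at most two mistakes. Afterwards, define
$$U(\theta):=\min_{t\text{ recorded}}\ \max_{x\in S_t}\ \ell_tf_\theta(x).$$
Then $U\ge m$, and $U$ is $1$-Lipschitz for $\Delta$. Since both labels are recorded, $U\le D$, and $U(\theta)>0$ implies $|b|<D$.

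The *anchor* $\hat\theta=(\hat y,\hat b)$ is a maximizer of $U$ over $\Theta$, recomputed whenever a round is recorded. Its value $\hat d:=U(\hat\theta)$ never increases and satisfies $d_*\le\hat d\le D$.

## 3 Algorithms

All choices below are made by fixed measurable rules.

### 3.1 Margin estimation from projections

Manipulation against $(y,b)$ does not change a polynomial that is constant on lines parallel to $v(y)$. Such polynomials, taken for several nearby $y$, span all polynomials of a given degree.

**Lemma 1.** *Suppose the unit ball has no vertex. Let $\|y\|_*=1$, $k\ge1$ and $\delta>0$. There are $y_0,\dots,y_{2k}$ with $\|y_i\|_*=1$ and $D\|y_i-y\|_*\le\delta$ such that every monomial $p$ of degree at most $2k$ can be written as $p=\sum_{i=0}^{2k}p_i$, where the polynomial $p_i$ is constant on lines parallel to $v(y_i)$.*

*If the norm is Hölder regular, we can also ensure*
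$$H:=\max_{p,i}\ \sup_B|p_i|\le\exp\big(Ck\ln(2+1/\delta)\big),$$
*where $C$ depends only on $d$, $D$ and the norm.*

*Proof of Lemma 1.* Suppose $v$ takes only finitely many values $w_1,\dots,w_n$ on a relatively open neighborhood of $y$ in the dual unit sphere. Then the closed cones $\{y':y'^\top w_i=\|y'\|_*\}$ cover a nonempty open set. One of them has nonempty interior, which gives a vertex. So $v$ takes infinitely many values near $y$, and we can choose the $v(y_i)$ pairwise nonparallel.

Fix $j\le2k$. We claim that the powers $(\xi^\top x)^j$, with $\xi^\top v(y_i)=0$ for some $i$, span the homogeneous polynomials of degree $j$. Let a linear functional $\mathcal L$ vanish on these powers. The polynomial $\xi\mapsto\mathcal L((\xi^\top x)^j)$ has degree at most $2k$ and vanishes on $2k+1$ distinct hyperplanes, so it is zero. Its coefficients are positive multiples of the values of $\mathcal L$ on monomials. Thus $\mathcal L=0$, which proves the first assertion.

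Now let the norm be Hölder regular with exponent $\chi$. Complete $v(y)$ to a basis with a Euclidean orthonormal basis $e_2,\dots,e_d$ of its orthogonal complement. Let $z_1,\dots,z_d$ be the resulting coordinates. This change of coordinates and its inverse are bounded uniformly in $y$.

For $\tau\in(0,1]$, put $\tau_i:=i\tau/(2k)$, and let $y_i$ be the gradient of the norm at $v(y)+\tau_ie_2$. By regularity, $y_0=y$ and $v(y_i)$ is parallel to $v(y)+\tau_ie_2$. Also $\|y_i-y\|_*\le C'\tau^\chi$, so we may take $\tau=\min\{1,(\delta/(C'D))^{1/\chi}\}$. The forms $z_2-\tau_iz_1,z_3,\dots,z_d$ are constant along $v(y_i)$.

Let $L_i$ be the Lagrange polynomials for the nodes $\tau_i$. For $j\le2k$ and $\xi\in\mathbb R$,
$$(z_2-\xi z_1)^j=\sum_iL_i(\xi)\,(z_2-\tau_iz_1)^j.$$
Every coefficient of $L_i$ has absolute value at most
$$\frac{2^{2k}(2k/\tau)^{2k}}{i!\,(2k-i)!}\le(4e/\tau)^{2k}.$$
Comparing powers of $\xi$ expresses each $z_1^lz_2^{j-l}$ through the $(z_2-\tau_iz_1)^j$, with coefficients no larger than this. Multiply by monomials in $z_3,\dots,z_d$ and return to the original coordinates. This gives $H\le(C''/\tau)^{2k}$, as required. ∎

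To test whether $\theta$ has margin $a$, we use
$$\phi_{\theta,a}(x,\ell):=T_k\Big(1+\frac{a-\ell f_\theta(x)}{2D}\Big)^2,\qquad |b|\le D,\quad 0\le a\le D.\tag{3}$$
On $B$, this is at most $1$ where the score is at least $a$. It grows rapidly as the score falls below $a$. Let $Q_k$ be the largest absolute coefficient of these polynomials in $x$. Then $Q_k=e^{O(k)}$.

**Algorithm 1 (Moment subroutine).** *Input:* $\theta=(y,b)$, $k$ and $\delta$.

1. Choose the $y_i$ and $p_i$ from Lemma 1, using the second construction for Hölder regular norms. Set $n:=\lceil4k^4(2k+1)^{2d+1}Q_k^2H^2\rceil$.
2. For $i=0,\dots,2k$, post $(y_i,b)$ for a block of $n$ rounds. *Abort* at the first mistake.
3. Define a linear functional $\hat{\mathbb E}$ by setting, for each label $l$ and monomial $p$ of degree at most $2k$,
$$\hat{\mathbb E}\big[\mathbf 1\{\ell=l\}\,p\big]:=\sum_{i=0}^{2k}\frac1n\sum_{t\in\text{block }i}\mathbf 1\{\ell_t=l\}\,p_i(r_t).$$
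4. Maximize $a$ over pairs $(\theta',a)$ in the range of (3), subject to $\hat{\mathbb E}\phi_{\theta',a}\le2$. Return $\theta'$, or return $\theta$ if no pair is feasible.

### 3.2 Guarded max-margin algorithm

The outputs of Algorithm 1 can be poor, especially on arbitrary sequences. We therefore check them against the recorded data before using them.

For a regular norm, let $J(x)$ be its gradient at $x$, and define
$$\psi(\xi):=\sup_{\|x\|=1,\ \|u\|\le\xi}\big(\|x+u\|-1-J(x)^\top u\big),\qquad \sigma(a):=\sup_{0\le\xi\le1}\big(a\xi-\psi(\xi)\big).$$
The gradient is continuous away from $0$, so $0\le\psi(\xi)=o(\xi)$. Thus $\sigma$ is convex, $\sigma(0)=0$, and $0<\sigma(a)\le a$ for $a>0$. In particular, $\sigma$ is strictly increasing on $[0,\infty)$. For norms that are not regular, put $\sigma(a):=a^2/2$. In both cases set
$$\eta:=\tfrac12\,\sigma\big(\hat d/(16D)\big)\le\tfrac1{32}.$$

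The algorithm keeps a list $E$ of classifiers that caused aborts. Call $\theta$ *admissible* if
$$U(\theta)\ge(1-2\eta)\hat d\qquad\text{and}\qquad\Delta(\theta,\theta')>\hat d/2\ \text{ for all }\theta'\in E.$$

A *probe* is one round in which $(\hat y,\hat b-(1-\eta)\hat d)$ is posted. It is a *violation*, and is then recorded, if $\max_{x\in S_t}\ell_tf_{\hat\theta}(x)<(1-\eta)\hat d$. This condition is equivalent to
$$\ell_tf_{\hat\theta}(A_t)<(1-\eta)\hat d.\tag{4}$$
Indeed, $S_t=\{A_t\}$ for a rejected agent. For an accepted agent, $f_{\hat\theta}\ge(1-\eta)\hat d$ on $S_t$, so both conditions say that $\ell_t=-1$. Every mistake in a probe is a violation.

**Algorithm 2 (Guarded max-margin).** *Input:* the schedule $\zeta_k=1$ or the schedule $\zeta_k=k^{-2}$. Initialize as in Section 2.3.

*Stage I.* While $\hat d\ge\rho$, post $(\hat y,\hat b+\beta_t)$ and record the round, where
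$$\omega_t:=\tfrac\rho2\,t^{-1/(2d+4)},\qquad \beta_t:=\max\{0,\ \omega_t-(\hat d-\rho)\}.$$

*Stage II.* Set $E:=\emptyset$ and $\tilde\theta:=\hat\theta$. In epoch $k=1,2,\dots$, do the following.

1. If $\tilde\theta$ is not admissible, play one probe and then set $\tilde\theta:=\hat\theta$.
2. If $\tilde\theta$ is now admissible, call Algorithm 1 on $(\tilde\theta,k,\zeta_k\hat d/8)$, without recording its rounds. If the call aborts, add the classifier that erred to $E$. Otherwise replace $\tilde\theta$ by the output.

The private estimate is $\hat\theta$ in Stage I and $\tilde\theta$ in Stage II. If the unit ball has a vertex, Stage II consists only of probes.

## 4 Performance Guarantees

### 4.1 Preliminaries

A round recorded after initialization is a *$\delta$-cut* if
$$\max_{x\in S_t}\ell_tf_{\hat\theta}(x)\le\hat d-\delta,$$
where $\hat\theta$ and $\hat d$ are taken before recording. Lemmas 2 and 3 hold under Assumptions 1 and 2. They apply to any learner whose recorded rounds, after initialization, are played in the direction $\hat y$ of the current anchor.

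**Lemma 2.** *Suppose the norm is regular.*

*(a) A $\delta$-cut multiplies $\hat d$ by at most $1-\sigma(\delta/(2D))$.*

*(b) If $U(\theta)\ge(1-2\eta)\hat d$, then $\Delta(\theta,\hat\theta)\le3\hat d/16$.*

*Proof of Lemma 2.* For each recorded round, let $s_t$ be the point of $S_t$ that maximizes $\ell_ty_t^\top x$. Let $h(\theta):=\min_t\ell_tf_\theta(s_t)\le U(\theta)$. We show by induction on the record that $h=U$ wherever $U>0$. This is clear after initialization.

Assume it holds for the current record. Then $\hat\theta$ maximizes $h$, with value $\hat d$. Let $V^\pm$ be the convex hulls of the $s_t$ with each label, and let $Z:=(V^+-V^-)/2$. Since $\max_bh(y,b)=\min_{z\in Z}y^\top z$, the minimax theorem gives $\hat d=\min_{z\in Z}\|z\|$.

Let $z=(x^+-x^-)/2$, with $x^\pm\in V^\pm$, attain this minimum. From $\pm f_{\hat\theta}(x^\pm)\ge\hat d$ and $\hat y^\top z\le\hat d$, we get equality in all three inequalities. Regularity then yields
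$$f_{\hat\theta}(x^\pm)=\pm\hat d,\qquad \hat y=J(z),\qquad v(\hat y)=z/\hat d.$$
If $U(\theta)>0$, then $y^\top z\ge h(\theta)>0$. The next recorded proxy set is a point or a segment parallel to $z$. So $\ell_tf_\theta$ is maximized on it at $s_t$, which completes the induction.

(a) Replace $x^+$ or $x^-$, according to the label, by the new point $s_t$. This gives a point $z'$ of the new set $Z$ with $\|z'-z\|\le D$ and $\hat y^\top(z'-z)\le-\delta/2$. For every $\xi\in[0,1]$, the new value of $\hat d$ is at most
$$\Big\|z+\frac{\xi\hat d}{D}(z'-z)\Big\|\le\hat d\Big(1-\frac{\xi\delta}{2D}+\psi(\xi)\Big).$$
Optimizing over $\xi$ proves (a).

(b) Put $x:=z/\hat d$, so that $y^\top x\ge1-2\eta$. For $\|u\|\le\xi$,
$$y^\top(x+u)\le\|x+u\|\le1+\hat y^\top u+\psi(\xi).$$
Hence $(y-\hat y)^\top u-\psi(\xi)\le2\eta$. Taking suprema gives $\sigma(\|y-\hat y\|_*)\le2\eta$, so $D\|y-\hat y\|_*\le\hat d/16$. The inequalities $\pm f_\theta(x^\pm)\ge(1-2\eta)\hat d$ then give $|b-\hat b|\le2\eta\hat d+\hat d/16\le\hat d/8$. ∎

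**Lemma 3.** *For $\delta>0$, the number of $\delta$-cuts is at most $K(\delta):=(1+6D/\delta)^{d+2}$. For a regular norm, one may instead take $K(\delta):=\ln(D/d_*)/\sigma(\delta/(2D))$.*

*Proof of Lemma 3.* Let $(\hat\theta,\hat d)$ and $(\hat\theta',\hat d')$ belong to an earlier and a later $\delta$-cut. The earlier proxy set gives $\hat d'\le\hat d-\delta+\Delta(\hat\theta,\hat\theta')$. So the triples $(\hat y,\hat b,\hat d)$ are $\delta$-separated in the norm $D\|y\|_*+|b|+|a|$ on $\mathbb R^{d+2}$. They lie in the ball of radius $3D$, and comparing volumes gives the first bound. The second follows from Lemma 2(a) and $d_*\le\hat d\le D$. ∎

**Lemma 4.** *Under Assumptions 2 and 3, if $q(\theta_n,\varepsilon)\to0$ for every $\varepsilon>0$, then $g(\theta_n)\to0$.*

*Proof of Lemma 4.* Let $0<\varepsilon<d_*$ and $g(\theta)\ge2\varepsilon$. The two classes are at least $2d_*$ apart. So all agents at distance less than $\varepsilon$ from a point of least score share its label and have score below $d_*-\varepsilon$. By compactness of the support, the masses of open $\varepsilon$-balls centered in $\mathcal A$ are bounded away from zero. Hence $q(\theta,\varepsilon)$ is bounded away from zero over all such $\theta$. ∎

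We use two standard probabilistic facts.

- *Conditional Borel–Cantelli lemma* (Williams, 1991, Section 12.15). For an adapted sequence of events, almost surely infinitely many occur if and only if their conditional probabilities given the past have infinite sum.
- *VC bounds* (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). For halfspaces in a fixed dimension there is a constant $C$ such that, with probability at least $1-n^{-2}$ over $n\ge2$ i.i.d. samples, the following hold. Every halfspace has mass at most its empirical frequency plus $C\sqrt{\ln n/n}$. Every halfspace containing no sample has mass at most $C\ln n/n$. We apply this to the vectors $\ell(A)(A,1)$.

### 4.2 Mistake and manipulation bounds

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $K$ be as in Lemma 3, and let $\delta_*:=\frac12d_*\sigma(d_*/(16D))$. On every sequence of agents, Algorithm 2 makes at most*
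$$3+K(d_*/2)+2K(\delta_*)$$
*mistakes. If $d_*\ge2/c$, it makes at most $2+K(d_*/2)$ mistakes. If $d_*>2/c$, it induces at most $K(d_*-2/c)$ manipulations.*

*Proof of Theorem 1.* In Stage I, $0\le\beta_t\le\rho/2\le\hat d/2$. By (2), a mistake gives $\ell_tf_{\hat\theta}\le\beta_t$ on $S_t$, so it is a $(d_*/2)$-cut. An ambiguous round gives $\ell_tf_{\hat\theta}\le\rho-\beta_t$ on $S_t$. Since $\hat d-\rho+\beta_t=\max\{\hat d-\rho,\omega_t\}$,
$$\text{an ambiguous round $t$ of Stage I is a }\max\{d_*-\rho,\ \omega_t\}\text{-cut}.\tag{5}$$
If $d_*\ge\rho$, Stage I never ends. The last two assertions now follow from Lemma 3.

In Stage II, each mistake is a violation or an abort. Violations are $\delta_*$-cuts, so there are at most $K(\delta_*)$ of them.

Each classifier added to $E$ is within $\hat d/8$ of an admissible one. Thus the members of $E$ are $(3d_*/8)$-separated and have $|b|\le2D$. As $\delta_*\le3d_*/8$, comparing volumes gives $|E|\le(1+6D/\delta_*)^{d+2}$.

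For a regular norm, Lemma 2(b) shows that the set $\{U\ge(1-2\eta)\hat d\}$ has diameter at most $3\hat d/8$. After an abort, this whole set is within $\hat d/2$ of the new member of $E$. No classifier is then admissible until the next violation. Hence $|E|\le K(\delta_*)+1$ for the second choice of $K$ as well. ∎

For the $\ell_2$ norm, $\psi(\xi)\le\xi^2/2$, so $K(\delta)\le8(D/\delta)^2\ln(D/d_*)$ for $\delta\le2D$. The mistake bound is then $O(1+(D/d_*)^2\ln(D/d_*))$ if $d_*\ge2/c$, and $O(1+(D/d_*)^6\ln(D/d_*))$ in general, with absolute constants. The latter bound is weaker than that of SMM.

### 4.3 Rates above the thresholds

**Theorem 2.** *Suppose Assumptions 1–3 hold, with an arbitrary norm. The following statements hold almost surely.*

*(a) If $d_*\ge2/c$, Algorithm 2 has $g(\theta_t)\to0$. Under Assumption 4, $g(\theta_t)=O(t^{-a})$ for some $a>0$. If moreover $d_*>2/c$, then $g(\theta_t)=O((\ln t/t)^{1/s})$.*

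*(b) Let $d_*>1/c$. Consider the learner that, after initialization, always posts $(\hat y,\hat b+\rho/2)$, records every round, and sets $\bar\theta_t=\hat\theta$. It makes at most $2+K(d_*-1/c)$ mistakes, induces at most $K(d_*-1/c)$ manipulations, and has $g(\bar\theta_t)\to0$. Under Assumption 4, $g(\bar\theta_t)=O((\ln t/t)^{1/s})$.*

*Proof of Theorem 2.* (a) We work on the event that Stage I never ends, which is certain when $d_*\ge\rho$. Let $\hat\theta_t$ be the anchor in round $t$. By (5) and Lemma 3, at most $(1+6D/\omega_t)^{d+2}=O(\sqrt t)$ of the first $t$ rounds are ambiguous. Every other past agent has score at least $\hat d\ge d_*$ under $\hat\theta_t$.

The first VC bound and the Borel–Cantelli lemma give $q(\hat\theta_t,0)=O(\sqrt{\ln t/t})$. So $g(\hat\theta_t)\to0$ by Lemma 4. Under Assumption 4, $g(\hat\theta_t)=O((\ln t/t)^{1/(2s)})$. Finally, $g(\theta_t)\le g(\hat\theta_t)+\omega_t$.

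If $d_*>\rho$, then eventually $\beta_t=0$, and by (5) only finitely many rounds are ambiguous. Apply the second VC bound to rounds $\lceil t/2\rceil,\dots,t-1$. It gives $q(\hat\theta_t,0)=O(\ln t/t)$, and the stated rate follows.

(b) By (2), each mistake or ambiguous round after initialization has $\ell_tf_{\hat\theta}\le\rho/2$ on $S_t$. It is therefore a $(d_*-\rho/2)$-cut. Lemma 3 gives the two counts. The preceding paragraph and Lemma 4 give convergence and the rate. ∎

### 4.4 Rates at every positive margin

**Lemma 5.** *Suppose Assumptions 1–3 hold and the unit ball has no vertex. Almost surely, for all large $k$, an output $\theta^k$ produced in epoch $k$ satisfies*
$$q(\theta^k,\varepsilon)\le12\exp\big(-k\sqrt{2\varepsilon/D}\big)\qquad\text{for all }0\le\varepsilon\le4D.$$
*Consequently $g(\theta^k)\to0$ along the epochs that produce an output. Under Assumption 4, $g(\theta^k)=O(\ln^2k/k^2)$.*

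*Proof of Lemma 5.* Condition on the history at the start of the call. In block $i$ we have $p_i(r_t)=p_i(A_t)$. So we may define the statistics in Step 3 from the next $(2k+1)n$ true feature vectors, whether or not the call aborts. Each statistic is then unbiased and has variance at most $(2k+1)H^2/n$.

There are at most $2(2k+1)^d$ statistics. Hence the expectation of $\sup_{\theta,a}|\hat{\mathbb E}\phi_{\theta,a}-\mathbb E_P\phi_{\theta,a}|$ is at most
$$2(2k+1)^{d+1/2}Q_kH/\sqrt n\le k^{-2}.$$
By Markov's inequality and the Borel–Cantelli lemma, the supremum is almost surely at most $1$ for all large $k$.

For such $k$, let $\theta_*$ be a maximum margin classifier. Since $\mathbb E_P\phi_{\theta_*,d_*}\le1$, the pair $(\theta_*,d_*)$ is feasible in Step 4. The selected pair therefore has $a\ge d_*$ and $\mathbb E_P\phi_{\theta^k,a}\le3$.

For $0\le u\le2$ we have $\cosh\sqrt u\le1+u$, so $T_k(1+u)\ge\frac12e^{k\sqrt u}$. Also, $T_k$ increases on $[1,\infty)$. Thus $\phi_{\theta^k,a}\ge\frac14\exp(k\sqrt{2\varepsilon/D})$ wherever the score is below $d_*-\varepsilon$. Markov's inequality gives the bound on $q$, and Lemma 4 gives convergence.

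Under Assumption 4, the gap $g=g(\theta^k)$ eventually satisfies $\alpha g^s\le12\exp(-k\sqrt{2\alpha g/D})$. So either $g\le k^{-2}$, or $k\sqrt{2\alpha g/D}\le\ln(12/\alpha)+2s\ln k$. Both cases give the rate. ∎

**Theorem 3.** *Suppose Assumptions 1–3 hold and the unit ball has no vertex. For every $d_*>0$, Algorithm 2 almost surely achieves private recovery. With $\zeta_k=k^{-2}$, it also achieves posted recovery almost surely.*

*If the norm is Hölder regular and Assumption 4 holds, then almost surely*
$$g(\theta_t)=O(R_{\rm post}(t))\ \text{ when }\zeta_k=k^{-2},\qquad g(\bar\theta_t)=O(R_{\rm priv}(t))\ \text{ when }\zeta_k=1.$$

*Proof of Theorem 3.* The number of mistakes is finite by Theorem 1. If Stage I never ends, the proof of Theorem 2(a) gives all the claims. So suppose Stage II is reached. There are finitely many violations and aborts, so $U$, $\hat\theta$, $\hat d$, $\eta$ and $E$ are eventually constant.

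We first show that there are almost surely finitely many probes. Suppose there are infinitely many. All late probes have the same conditional probability of being violations. By the conditional Borel–Cantelli lemma, that probability is zero. Since $\mathcal A$ is the support of $P$, (4) gives
$$d_*\ge m(\hat\theta)\ge(1-\eta)\hat d.$$

Every $\theta$ with $m(\theta)\ge(1-2\eta)\hat d$ is admissible. Indeed, $U\ge m$, and each $\theta'\in E$ has $m(\theta')\le0$, so $\Delta(\theta,\theta')\ge m(\theta)>\hat d/2$. In particular, the anchor is admissible, and every late epoch completes a call. By Lemma 5, the outputs eventually have gap at most $\eta\hat d$. They are then admissible too, so the probes stop. This is a contradiction.

Thus, for large $k$, in every round $t$ of epoch $k+1$,
$$\bar\theta_t=\theta^k,\qquad g(\theta_t)\le g(\theta^k)+\zeta_{k+1}D/8.\tag{6}$$
Lemma 5 now gives both convergence statements.

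For the rates, apply Lemma 1 with $\delta\ge\zeta_kd_*/8$. If $\zeta_k=1$, the first $k+1$ epochs last $e^{O(k)}$ rounds, so $k=\Omega(\ln t)$ in (6). If $\zeta_k=k^{-2}$, they last $e^{O(k\ln k)}$ rounds, so $k=\Omega(\ln t/\ln\ln t)$. Substituting into $O(\ln^2k/k^2)$ gives $R_{\rm priv}$ and $R_{\rm post}$, respectively. ∎

**Remark 1 (Unknown $D$).** Start with the guess $D'=2\rho$. Whenever $\|r_t\|+\rho>D'$, discard the round and restart with $D'=2(\|r_t\|+\rho)$. Since $\|A_t\|\le\|r_t\|+\rho\le D+2\rho$, there are $O(\ln(2+D/\rho))$ runs, and each processes only agents in its own ball. Theorem 1 applies to each run, apart from its discarded round. Under Assumption 3, a run whose ball does not contain $\mathcal A$ ends almost surely. So the convergence statements and rates are unchanged.

## 5 Optimality of the Guarantees

We treat the two goals together. Let $I$ be a nonempty open interval. In the *posted case*, $I\subset(0,2/c)$ and $R:=R_{\rm post}$. In the *private case*, $I\subset(0,1/c)$ and $R:=R_{\rm priv}$. Learners may be randomized and may depend on $I$ and on the constants in the theorems.

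**Theorem 4.** *Fix any norm, $c$ and $v$ as in Assumption 1, and fix $I$. There are $D,\alpha,\kappa>0$ such that every learner has an instance satisfying Assumptions 2–4, with $s=2$ and $d_*\in I$, on which the following holds with probability at least $2/5$.*

- *In the posted case, $g(\theta_t)>\kappa R_{\rm post}(t)$ for infinitely many $t$.*
- *In the private case, there are infinitely many mistakes, or $g(\bar\theta_t)>\kappa R_{\rm priv}(t)$ for infinitely many $t$.*

**Theorem 5.** *Suppose Assumption 1 holds and the unit ball has a vertex. In either case there is $D$ such that every learner has an instance satisfying Assumptions 2 and 3, with $d_*\in I$, on which the corresponding form of recovery fails with probability at least $2/5$.*

### 5.1 A family of instances

We first choose $y^\circ,v^\circ$ with $\|y^\circ\|_*=\|v^\circ\|=(y^\circ)^\top v^\circ=1$ and
$$\|v(y)-v^\circ\|\le C\|y-y^\circ\|_*\qquad\text{whenever }\|y\|_*=1.\tag{7}$$
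If there is a vertex, call it $v^\circ$ and take $y^\circ$ in the interior of its cone. The dual norm is linear near $y^\circ$, so $v(y)=v^\circ$ there, and (7) follows.

Otherwise, let $v^\circ$ maximize $\|\cdot\|_2$ on the unit ball, with value $M$, and put $y^\circ:=v^\circ/M^2$. For $v=v(y)$ we have $y^\top(v^\circ-v)\le0$. Hence
$$\|v-v^\circ\|_2^2\le2M^2(y^\circ)^\top(v^\circ-v)\le2M^2(y^\circ-y)^\top(v^\circ-v),$$
which gives (7).

Fix a linear isomorphism $F:\mathbb R^{d-1}\to\{x:(y^\circ)^\top x=0\}$ and a large constant $\Lambda\ge1$. Write $[x,z]:=\Lambda Fx+zv^\circ$, and call $z$ the *height*. For $\theta=(y,b)$, put $u:=\Lambda F^\top y$ and $\lambda:=y^\top v^\circ\le1$. Then
$$f_\theta([x,z])=u^\top x+\lambda z+b.$$
If $\|y-y^\circ\|_*\le1/2$, then $\lambda\ge1/2$ and $v(y)$ has height at least $1/2$. So $v(y)$ is a positive multiple of some $[\tau(y),1]$. By (7), $\|\tau(y)\|_1\le C_0\|y-y^\circ\|_*$, with $C_0$ independent of $\Lambda$.

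Choose $\gamma,w>0$ with $[\gamma-3w,\gamma+3w]\subset I$. Our instances have two parts.

- The *frame* consists of the $2^d$ points $[x,z]$ with $x\in\{\pm2\}^{d-1}$ and $z\in\{-\gamma,\gamma+w\}$, labeled by the sign of $z$.
- The *layer* $W$ consists of the points with $\|x\|_\infty\le1$ and $|z-\gamma|\le w$, all labeled $+1$.

Let $D$ bound the norms of all these points. For a distribution $\nu$ on $W$, let $P_\nu$ be the equal mixture of $\nu$ and the uniform distribution on the frame. Let $a(\nu)$ be the least height in the support of $\nu$.

Fix $\varepsilon_0\in(0,1/2]$ with $3wC_0\varepsilon_0\le1/4$. If there is a vertex, also require that $\tau(y)=0$ whenever $\|y-y^\circ\|_*\le\varepsilon_0$. Call $\theta$ *opaque* if $\|y-y^\circ\|_*\le\varepsilon_0$ and $f_\theta<\rho$ on $W$.

An agent $[x,z]\in W$ accepted by an opaque classifier moves along $v(y)$ to the hyperplane $f_\theta=\rho$. Its response therefore depends on $(x,z)$ only through $x-z\tau(y)$.

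**Lemma 6.** *For $\Lambda$ large enough, there are $C_1,g_0>0$ such that the following hold for every $P_\nu$. Write $a:=a(\nu)$ and $\theta_\nu:=(y^\circ,(\gamma-a)/2)$.*

*(a) We have $d_*=(\gamma+a)/2\in I$. With*
$$\underline g(\theta):=\frac{\gamma+a}2-\min\big\{\lambda\gamma-b-2\|u\|_1,\ \lambda a+b+\|u\|_1\big\},$$
*we have $\underline g(\theta)\le g(\theta)\le\Delta(\theta,\theta_\nu)\le C_1\underline g(\theta)$.*

*(b) If $g(\theta)\le g_0$, then $\theta$ is opaque and is correct on the frame and on all of $W$.*

*(c) In the private case, every rule that is correct on the frame is opaque.*

*Proof of Lemma 6.* (a) The first entry of the minimum is the least score of a negative frame point. The second is at least the score of a support point of height $a$ in $W$. So the minimum is at least $m(\theta)$. Averaging its two entries gives
$$\underline g(\theta)\ge(1-\lambda)\frac{\gamma+a}2+\frac{\|u\|_1}2\ge0.$$
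Since $m(\theta_\nu)=(\gamma+a)/2$, this identifies $d_*$ and shows that $\underline g\le g\le\Delta(\theta,\theta_\nu)$.

The map $y\mapsto(u,\lambda)$ is a linear isomorphism that sends $y^\circ$ to $(0,1)$. The last display therefore bounds $\|y-y^\circ\|_*$ by a constant times $\underline g$. Both entries of the minimum are at least $d_*-\underline g$, and $\|u\|_1\le2\underline g$. This gives $-3\underline g\le b-(\gamma-a)/2\le\underline g$.

(b) On $W$, $f_{\theta_\nu}$ takes values in $[\gamma-3w/2,\gamma+3w/2]$. Its scores on the frame are at least $\gamma-w/2$. So it suffices to take $C_1g_0\le\min\{w,D\varepsilon_0\}$.

(c) Constant rules err on the frame. For other rules, correctness on the frame means
$$2\|u\|_1-\lambda\gamma+b<0\le-2\|u\|_1+\lambda(\gamma+w)+b.$$
Hence $\lambda>0$ and $4\|u\|_1<\lambda(2\gamma+w)<\rho$. The vector $y-\lambda y^\circ$ annihilates $v^\circ$, and its image under $F^\top$ is $u/\Lambda$. So its dual norm is $O(1/\Lambda)$. As $\|y\|_*=1$, it follows that $\|y-y^\circ\|_*=O(1/\Lambda)$, which is at most $\varepsilon_0$ for large $\Lambda$. Finally, on $W$,
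$$f_\theta\le\|u\|_1+\lambda(\gamma+w)+b<\lambda(2\gamma+w)<\rho.\qquad∎$$

### 5.2 The rates cannot be improved

For a run on $P_\nu$, let $G(\nu,n,N,\kappa)$ be the event that the following holds in every round $t$ with $n\le t\le N$.

- In the posted case, $g(\theta_t)\le\kappa R(t)$.
- In the private case, there is no mistake and $g(\bar\theta_t)\le\kappa R(t)$.

Set $\kappa:=w/(20C_1)$. Choose $n_0$ so that $R$ decreases on $[n_0,\infty)$ and $2\kappa R(n_0)\le g_0$.

**Lemma 7.** *Fix a learner, $n\ge n_0$, and $\nu$ with $a:=a(\nu)\in[\gamma-w/2,\gamma]$. For every sufficiently large integer $j$, there are $N\ge n$ and a distribution $\pi$ on $W$ such that $\nu':=(1-2^{-j})\nu+2^{-j}\pi$ satisfies*
$$\Pr\big(G(\nu',n,N,2\kappa)\big)\le0.55.$$
*Moreover, either $a(\nu')=a$, or $a(\nu')=a-w4^{-j}$ and $\nu'$ gives that height mass at least $16^{-j}$.*

*Proof of Lemma 7.* Put $\varepsilon:=w4^{-j}$ and $k:=j2^j$. We build two candidates for $\pi$ and show that one of them works.

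*Step 1: Heights with matching moments.* Let $z_i:=a+\frac w2(1-\cos\vartheta_i)$ for $0\le i\le k$, where $\cos\vartheta_0>\dots>\cos\vartheta_k$ are the extreme points of $T_k$ on $[-1,1]$. Let $c_i$ be the value at $a-\varepsilon$ of the $i$th Lagrange polynomial for the nodes $z_i$. Then
$$p(a-\varepsilon)=\sum_ic_i\,p(z_i)\qquad\text{whenever }\deg p\le k.$$
The sign of $c_i$ is $(-1)^i=T_k(\cos\vartheta_i)$. Using $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, we get
$$\sum_i|c_i|=T_k(1+2\cdot4^{-j})\le e^{2j}.$$

Let $\mu^0$ put mass $c_i$ at each $z_i$ with $c_i>0$. Let $\mu^1$ put mass $|c_i|$ at each remaining node, and mass $1$ at $a-\varepsilon$. The total masses agree, and we normalize both to one. The resulting distributions have the same moments up to order $k$, and $\mu^1(\{a-\varepsilon\})\ge e^{-2j}$.

*Step 2: Their projections are close.* Let $X$ be the sum of $k+1$ independent vectors, each uniform on $[-\frac1{k+1},\frac1{k+1}]^{d-1}$. For $\iota\in\{0,1\}$, let $Z^\iota\sim\mu^\iota$ be independent of $X$. Let $\pi^\iota$ be the law of $[X,Z^\iota]$, and put $\nu^\iota:=(1-2^{-j})\nu+2^{-j}\pi^\iota$. Since $2e^2<16$, both candidates satisfy the last assertion of the lemma.

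We claim the following bound on total variation distance, for every $\tau\in\mathbb R^{d-1}$:
$$\operatorname{TV}\big(X-Z^0\tau,\ X-Z^1\tau\big)\le(3w\|\tau\|_1)^{k+1}.\tag{8}$$
Take a smooth, compactly supported $\varphi$ with $|\varphi|\le1$, and let $\Phi(z):=\mathbb E\,\varphi(X-z\tau)$. Averaging over one summand of $X$ and then taking one partial derivative multiplies the supremum norm by at most $k+1$. Therefore $|\Phi^{(k+1)}|\le((k+1)\|\tau\|_1)^{k+1}$.

For $|z-a|\le w$, the Taylor polynomial of $\Phi$ at $a$ of degree $k$ has error at most $(ew\|\tau\|_1)^{k+1}$. That polynomial has the same integral under $\mu^0$ and $\mu^1$. Taking the supremum over $\varphi$ proves (8).

*Step 3: The horizon.* Let $N:=\lceil k^{k/2}\rceil$ in the posted case and $N:=2^k$ in the private case. As $j\to\infty$, $4^jR(N)$ tends to $4(\ln2)^2$ and to $1$, respectively. So $R(N)\le2\cdot4^{-j}$ for large $j$.

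No classifier has gap at most $2\kappa R(N)$ on both instances. If one did, Lemma 6(a) would give
$$\varepsilon/2=\Delta(\theta_{\nu^0},\theta_{\nu^1})\le4C_1\kappa R(N)\le2\varepsilon/5.$$

*Step 4: Coupling.* Run the learner on $P_{\nu^0}$ and $P_{\nu^1}$ with the same internal randomness. Declare each round *special* independently with probability $2^{-j-1}$. In other rounds, give both runs the same agent, drawn from the common part of the two mixtures.

In a special round, draw the two agents from $\pi^0$ and $\pi^1$. If the histories agree so far and the posted classifier is opaque, couple these agents so that their values of $x-z\tau(y_t)$ agree with the largest possible probability. Otherwise draw them independently. Each run receives i.i.d. agents with the correct law.

Suppose both events $G(\nu^\iota,n,N,2\kappa)$ occur. By Step 3, the observations differ in some round before $N$. The first such round $t$ is special. There are three possibilities.

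1. *We have $t<n$.* This has probability at most $n2^{-j}$.

2. *We have $t\ge n$ and $\theta_t$ is not opaque.* By Lemma 6(b), this is possible only in the private case. There, by Lemma 6(c), a rule that is not opaque errs with conditional probability at least $2^{-d-1}$. In run 0, the expected number of such rounds, from round $n$ through the first subsequent mistake, is therefore at most $2^{d+1}$. The probability that one of them is special is at most $2^{d-j}$.

3. *We have $t\ge n$ and $\theta_t$ is opaque.* Neither run errs in round $t$, by the definition of $G$ or by Lemma 6(b). Both agents are thus accepted, and their values of $x-z\tau(y_t)$ must differ. By (8), this has conditional probability at most $4^{-k}$. The rounds $t\le2^k$ contribute at most $2^{-k}$ in total.

   Later rounds matter only in the posted case. There $G$ requires $g(\theta_t)\le2\kappa R(2^k)=o(1/k)$, a condition determined before the agent arrives. For large $j$, it implies $3w\|\tau(y_t)\|_1\le1/k$ by Lemma 6(a). By (8), these rounds contribute at most $Nk^{-k}$.

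All these bounds tend to zero as $j\to\infty$. So the probabilities of the two events $G$ sum to at most $1+o(1)$, and for large $j$ one of them is at most $0.55$. ∎

*Proof of Theorem 4.* Let $\nu_{n_0}$ be the point mass at $[0,\gamma]$. For $n\ge n_0$, apply Lemma 7 to $\nu_n$ and $n$ to obtain $j_n$, $N_n$ and $\nu_{n+1}$. Put $\varepsilon_n:=w4^{-j_n}$. Take the $j_n\ge2$ strictly increasing, and growing so fast that
$$\sum_{i>n}2^{-j_i}\le\frac1{20N_n},\qquad\sum_{i>n}\varepsilon_i\le\kappa R(N_n).\tag{9}$$
The least heights stay in $[\gamma-w/2,\gamma]$, so the lemma applies at every step.

The $\nu_n$ converge in total variation to a distribution $\nu_\infty$. Since $\prod_i(1-2^{-j_i})\ge1/2$, we have $\nu_\infty\ge\nu_n/2$ for all $n$. It follows that $a(\nu_\infty)=\lim_na(\nu_n)$.

The support of $\nu_\infty$ contains that of $\nu_{n+1}$. By (9), the two maximum margins differ by at most $\kappa R(N_n)$. So the gap of any classifier on $P_{\nu_{n+1}}$ exceeds its gap on $P_{\nu_\infty}$ by at most $\kappa R(N_n)$.

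Also by (9), the first $N_n$ agents of these two instances can be coupled to agree with probability at least $0.95$. Therefore
$$\Pr\big(G(\nu_\infty,n,\infty,\kappa)\big)\le\Pr\big(G(\nu_{n+1},n,N_n,2\kappa)\big)+0.05\le0.6.$$
The events on the left increase with $n$, so their union has probability at most $0.6$. Its complement is the event in the theorem.

It remains to verify Assumption 4. Let $a:=a(\nu_\infty)$. We claim that
$$\nu_\infty(\text{height}\le a+h)\ge\frac{h^2}{8w^2}\qquad\text{for }0<h\le w.\tag{10}$$
Take the last step $n$ at which the least height decreased by an amount $\varepsilon_n>h/2$. The later decreases total at most $\frac43\cdot\frac h2<h$. The height created at step $n$ has $\nu_\infty$-mass at least $\frac12\,16^{-j_n}=\varepsilon_n^2/(2w^2)$, which gives (10). If there is no such step, the initial atom lies below height $a+h$ and has mass at least $1/2$.

Now let $0<g(\theta)\le1$. By Lemma 6(a), $g(\theta)/C_1\le\underline g\le1$. If the first entry attains the minimum defining $\underline g$, a frame point of mass $2^{-d-1}$ has score $d_*-\underline g$. Otherwise, every point of $W$ with height in $[a,a+\underline g/3]$ has score at most $d_*-2\underline g/3$. By (10),
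$$q(\theta,\underline g/2)\ge\min\Big\{2^{-d-1},\ \frac{\min\{\underline g/3,\,w\}^2}{16w^2}\Big\}.$$
This gives Assumption 4 with $s=2$ and with $\alpha$ independent of the learner. ∎

### 5.3 Vertices prevent recovery

*Proof of Theorem 5.* Let $Z$ be uniform on $[\gamma,\gamma+w]$, and let $\nu$ be the law of $[0,Z]$. We may assume that recovery on $P_\nu$ has probability greater than $0.6$, since otherwise we are done.

On the event of recovery, almost surely all late rounds are free of mistakes and use opaque classifiers. In the posted case this follows from Lemma 6(b). In the private case it follows from Lemma 6(c) and the conditional Borel–Cantelli lemma. Choose $n$ so that, with probability at least $1/2$, recovery occurs and both properties hold from round $n$ on.

Put $\varepsilon:=w/(10n)$, and let $\nu'$ be the law of $[0,\max\{Z,\gamma+\varepsilon\}]$. Couple the runs on $P_\nu$ and $P_{\nu'}$ by using the same internal randomness, the same frame agents and the same values of $Z$. The first $n$ agents agree with probability at least $0.9$.

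The intersection of these two events has probability at least $0.4$. On it, the observations agree in every round, by induction. Indeed, in a round $t\ge n$, a layer agent of the first run is accepted. Its counterpart is at least as high and $\lambda>0$, so it is accepted too. Since $\tau(y_t)=0$, their responses coincide.

On this intersection, the posted classifiers (or, in the private case, the estimates) of the second run converge to $\theta_\nu\ne\theta_{\nu'}$. By Lemma 6(a), recovery fails on $P_{\nu'}$. ∎

## 6 Conclusion

For Hölder regular norms and mass exponent $s\ge2$, the threshold $d_*=2/c$ in the convergence theorem of Shen et al. (2024) separates polynomial from logarithmic worst-case rates. Keeping the estimate private moves the threshold to $1/c$. Below $1/c$, it improves the optimal rate by exactly a factor of order $(\ln\ln t)^2$. For norms with a vertex, the same thresholds decide whether recovery can be guaranteed at all.

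We have not determined the optimal rates at the thresholds themselves, or the best mistake bound compatible with the optimal rates. Efficient implementations also remain open.
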